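# On the Limits of Few-Sample Model Reprogramming: A Sharp Lower Bound for Every Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reprogramming reuses a *frozen* classifier by learning an additive input perturbation, or *prompt*. Ye, Chen and Liu showed that $\widetilde O(p)$ target samples suffice for a $p$-dimensional prompt on affine and fixed-depth ReLU sources. Their lower bound concerns a specially built source, which leaves open how much smaller the cost can be on a given one. We address this for *every* measurable hard-label source. Target inputs follow an arbitrary distribution plus Gaussian noise along the prompt directions, and the unknown prompt is Gaussian at $\sigma$ times the noise scale. We ask ① what bounds the sample complexity from below on a given source, and ② how much any learner can gain over restricting the prompt to the best subspace. For ①, a linear *task dimension* $k$ gives a lower bound $\Omega(k/\varepsilon^2)$. For ②, if $n$ labels suffice for a small constant error, then the source is close to one that uses only $O(n^{1+\sigma^2+\eta})$ fixed prompt directions, for every $\eta>0$. An affine source shows that the exponent $1+\sigma^2$ is optimal. For fixed-depth ReLU sources that use $k$ directions, the sample complexity therefore lies between roughly $k^{1/(1+\sigma^2)}$ and $k$, and both ends occur.

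## 1 Introduction

*Model reprogramming* (MR) turns a frozen source classifier $f_{\rm S}$ into a target classifier by transforming its inputs and relabeling its outputs [2]. In a common form it predicts $h(f_{\rm S}(x+M\theta))$, with a learned prompt $\theta\in\mathbb R^p$. MR is intended for tasks with few labels, yet $p$ can be very large. It therefore matters whether a good source can make the prompt much cheaper to learn than its dimension suggests.

**Gap.** Ye, Chen and Liu [1] bound the sample complexity by $\widetilde O((p(L+1)+d_{\mathcal H})/\varepsilon^2)$ for a ReLU source with $L$ hidden layers, where $d_{\mathcal H}$ is the Natarajan dimension of the output mappings. They match their general bound on a finite-domain construction, and they note that this does not give a lower bound for each fixed source. Other MR theory gives conditions under which reprogramming succeeds or fails [3, 4, 5]. Recent lower bounds for text prompts establish worst-case tightness [6] or assume a well-separated family of tasks [7].

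There is one evident way to improve on [1]: if the source responds to only $k\ll p$ prompt directions, train only those. A complicated source might also allow much larger savings of a nonlinear kind. This leads to two questions.

① Which quantity bounds the sample complexity from below on a *given* source?

② How much can an arbitrary learner gain over restricting the prompt to the best subspace?

We study both when target inputs carry Gaussian noise along the prompt directions. We assume only measurability of the source, so Transformers are included.

**Answer to ①.** If $n$ labels suffice to learn a random prompt, then the resulting target classifier is, on average, sensitive to only $O(n)$ noise directions (Theorem 2). These directions may depend on the prompt. With label noise, this gives the rate $k/\varepsilon^2$ of [1] as a lower bound for every source whose tasks use $k$ directions (Corollary 1).

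**Answer to ②.** Let $\sigma$ be the ratio of the prompt scale to the noise scale. At fixed accuracy, a *single* subspace of dimension $O(n^{1+\sigma^2+\eta})$ serves on average over all prompts (Theorem 3). The exponent $1+\sigma^2$ cannot be lowered, even for affine sources (Theorem 4). At $\sigma=1$, the largest possible improvement is thus essentially from $k$ samples to $\sqrt k$.

**Contribution.** Both answers follow from a dimension-free inequality: if $F(\theta+\xi)$ can be predicted from $\xi$ and a short message about $\theta$, then $F$ depends mostly on few linear features (Theorem 1). The closest earlier result is that of Kannan, Mossel, Sanyal and Yaroslavtsev [8], who convert one-way protocols for $F(x+y)$ under the uniform distribution on $\mathbb F_2^p$ into linear sketches of comparable size. Hosseini, Lovett and Yaroslavtsev [9] treat many players using Chang's lemma [10]. Alon, Fox and Zhao [11] and Sisask [12] derive related structure from a bounded VC dimension of translates.

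Those arguments use a translation-invariant measure. In our setting a typical prompt moves the input distribution to an almost singular one, and the conclusion itself changes: the linear relation of [8] becomes a power law with a sharp exponent.

## 2 Hard-Label Model Reprogramming with Noisy Inputs

### 2.1 Formulation

Fix a Borel source $f_{\rm S}:\mathbb R^d\to[K_{\rm S}]$, an output mapping $h:[K_{\rm S}]\to[K_{\rm T}]$ with $K_{\rm T}\ge2$, and a matrix $M\in\mathbb R^{d\times p}$. Write
$$f_\theta(x):=h(f_{\rm S}(x+M\theta)).$$
Let $P_0$ be any distribution of clean inputs, and take independent
$$X_0\sim P_0,\qquad \xi\sim N(0,I_p),\qquad \theta\sim\nu:=N(0,\sigma^2I_p),\qquad \sigma>0 .$$
The prompt $\theta$ is drawn once. Each target input is a fresh copy of $X:=X_0+M\xi$. With $Z:=\theta+\xi$, we have $f_\theta(X)=f_Z(X_0)$. The absolute noise level can be absorbed into $M$, and a nonzero prompt mean into $P_0$.

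The label equals $f_\theta(X)$ with probability $\gamma\in(0,1]$ and is otherwise uniform on $[K_{\rm T}]$.

### 2.2 Estimation error and sample complexity

The predictor $f_\theta$ is Bayes optimal, so the approximation error of [1] is zero. The estimation error of a predictor $\widehat f$ is
$$\mathcal E(\widehat f)=\gamma\,\mathbb P_X\bigl(\widehat f(X)\ne f_\theta(X)\bigr).$$
A learner knows everything except $\theta$, receives $n$ labeled examples, and may output any predictor. Our lower bounds also allow it to choose its inputs adaptively. Expectations include $\theta$, so these bounds imply minimax bounds.

Let $n^*(\varepsilon)$ be the least $n\ge1$ for which some learner with i.i.d. examples attains $\mathbb E\mathcal E\le\varepsilon$ at $\gamma=1$.

### 2.3 Source dimension and task dimension

Let $P_V$ denote orthogonal projection onto a subspace $V\subseteq\mathbb R^p$. For a Gaussian vector $G$ with an independent copy $G'$, put $G^V:=P_VG+P_{V^\perp}G'$. This keeps the part of $G$ in $V$ and redraws the rest.

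**Definition 1 (Source and task dimension).** Define
$$k_{\rm src}(\varepsilon):=\min\bigl\{\dim V:\ \mathbb P\bigl(f_Z(X_0)\ne f_{Z^V}(X_0)\bigr)\le\varepsilon\bigr\},$$
$$k_{\rm task}(\varepsilon):=\inf\bigl\{\mathbb E\dim V:\ \mathbb P\bigl(f_{\theta+\xi}(X_0)\ne f_{\theta+\xi^V}(X_0)\bigr)\le\varepsilon\bigr\}.$$
In the first line $V$ is deterministic. In the second it is random and may depend on $\theta$, with $(\theta,V)$ independent of $(X_0,\xi,\xi')$.

Both are versions of the distance to a *linear junta* [13]. They satisfy $k_{\rm task}\le k_{\rm src}\le p$ (Appendix D).

## 3 Prediction Forces Dimension Reduction

For a random element $W$ of a Hilbert space, write
$$\mathsf v(W\mid U):=\mathbb E\|W-\mathbb E[W\mid U]\|^2 .$$
Mutual information $\mathrm I(\cdot\,;\cdot)$ is measured in nats.

**Theorem 1 (Prediction forces dimension reduction).** *Let $F$ be a Borel map from $\mathbb R^p$ to the unit ball of a real separable Hilbert space. Let $S$ take values in a standard Borel space, with $(\theta,S)$ independent of $\xi$. Suppose that, for some $b,\Delta>0$,*
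$$\mathrm I(\theta;S)\le b,\qquad \mathsf v(F(Z)\mid \xi,S)\le\Delta .$$

*(a) There is a subspace $V=V(S)$ with*
$$\mathbb E\dim V\le120\,b,\qquad \mathsf v(F(Z)\mid P_V\xi,S)\le125\max\{1,\sigma^{-2}\}\,\Delta .$$

*(b) For every $\eta>0$ there is $C=C(\sigma,\eta)$ such that, if $\Delta\le b$, some deterministic subspace $V$ satisfies*
$$\dim V\le C\,b\,(b/\Delta)^{\sigma^2+\eta},\qquad \mathsf v(F(Z)\mid P_VZ)\le C\Delta .$$

The proof (Appendices A–C) has three steps.

1. De Bruijn's identity [14] shows that the posterior of $\theta$ has large Fisher information in only $O(b)$ directions, simultaneously at all small smoothing scales. Selecting directions from a Fisher matrix is familiar from Bayesian dimension reduction [15]. A Cramér–Rao argument then confines most of the gradient energy of the best predictor to these directions.
2. That alone is insufficient, because fast oscillation in one direction can hide the dependence on all others. We therefore smooth in a metric adapted to the function, using a truncated form of Forster's transform [16, 17]. This gives (a).
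3. For (b), we show that directions chosen from $\theta$ cannot capture almost all of a widely spread gradient energy. The tool is joint convexity of quantum relative entropy [18], used much as in matrix entropy tensorization [19]. This step produces the exponent $1+\sigma^2$.

## 4 Sample-Complexity Bounds for Every Source

We apply Theorem 1 with $S$ equal to the training data. No constant in the lower bounds depends on $f_{\rm S}$, $K_{\rm S}$, $M$, $P_0$, $d$ or $p$. Proofs are in Appendix D.

### 4.1 A linear bound in the task dimension

Put $C_\sigma:=250\max\{1,\sigma^{-2}\}$.

**Theorem 2 (Source-wise lower bound).** *If a learner attains $\mathbb E\mathcal E\le\varepsilon$ from $n\ge1$ labels, where $\varepsilon>0$, then*
$$n\log\bigl(1+(K_{\rm T}-1)\gamma^2\bigr)\ \ge\ \tfrac1{120}\,k_{\rm task}(C_\sigma\varepsilon/\gamma).$$

**Corollary 1 (Noisy-label rate).** *Let $K_{\rm T}=2$, $a\in(0,1]$ and $0<\varepsilon\le a/C_\sigma$. At $\gamma=C_\sigma\varepsilon/a$, attaining $\mathbb E\mathcal E\le\varepsilon$ requires*
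$$n\ \ge\ \frac{a^2}{120\,C_\sigma^2}\cdot\frac{k_{\rm task}(a)}{\varepsilon^2}.$$

This has the form of the input-side lower bound in [1, Theorem 3]. It holds for the source at hand, with additive prompts and a prescribed input distribution.

### 4.2 A power law in the source dimension

**Theorem 3 (Limit of improvement).** *For all $\sigma,\eta>0$ there is $C=C(\sigma,\eta)$ with the following property. If a learner attains $\mathbb E\mathcal E\le\varepsilon$ from $n\ge1$ labels at $\gamma=1$, where $0<\varepsilon\le1/4$, then*
$$k_{\rm src}(C\varepsilon)\ \le\ C\,b\,(b/\varepsilon)^{\sigma^2+\eta},\qquad b:=n\log K_{\rm T}.$$

In the other direction, the bounds of [1] can be applied on the best subspace.

**Proposition 1 (Subspace ERM).** *Let $f_{\rm S}$ be the lexicographic argmax of an affine score map ($L=0$) or of a ReLU network with $L$ hidden layers. Then*
$$n^*(2\varepsilon)=\widetilde O\Bigl(\frac{(L+1)\,k_{\rm src}(\varepsilon)+1}{\varepsilon^2}\Bigr),$$
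*where the widths and $K_{\rm S}$ enter only logarithmically.*

For these sources, at fixed $\varepsilon\le1/4$, $\sigma$, $\eta$, $L$ and $K_{\rm T}$, we obtain
$$\Omega\Bigl(k_{\rm src}(C\varepsilon)^{1/(1+\sigma^2+\eta)}\Bigr)\ \le\ n^*(\varepsilon)\ \le\ \widetilde O\bigl(k_{\rm src}(\varepsilon/2)+1\bigr).\tag{1}$$
The source dimension thus determines the sample complexity up to a polynomial and a constant factor in accuracy.

## 5 Matching Bounds on Explicit Binary Constructions

Neither exponent in (1) can be improved. In this section $d=p$, $M=I_p$, $X_0=0$, the target labels are $\{0,1\}$, and $\sigma$ is fixed as $p\to\infty$. Proofs are in Appendix E.

### 5.1 An affine source attaining the lower end

Choose $t$ with $\mathbb P(N(0,1)>t)=1/p$. The source has $p+1$ scores,
$$s_0(u)=t\sqrt{1+\sigma^2},\qquad s_i(u)=u_i\quad(1\le i\le p),$$
and the output mapping is $h(i)=\mathbf 1\{i\ne0\}$.

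**Theorem 4 (The exponent is sharp).** *For this source, $k_{\rm src}(1/4)>p/200$ for all large $p$. For every fixed $\varepsilon>0$,*
$$n^*(\varepsilon)\le p^{1/(1+\sigma^2)+o(1)}.$$
*Hence the exponent $1+\sigma^2+\eta$ of $b$ in Theorem 3 cannot be replaced by any number below $1+\sigma^2$, whatever the dependence of the dimension bound on $\varepsilon$.*

The source uses a constant fraction of all directions. Once the prompt is fixed, however, only its largest coordinates are likely to cross the threshold, and the learner needs to find only those.

### 5.2 A source attaining the upper end

**Proposition 2 (No saving is possible).** *Let $f_{\rm S}(u)=\mathbf 1\{\|u\|^2>(1+\sigma^2)p\}$, with $h$ the identity. There is $a=a(\sigma)>0$ such that $k_{\rm task}(a)\ge ap$ for all large $p$. The same holds for a ReLU source with one hidden layer of width $O(p^3)$.*

By Theorem 2, both sources need $\Omega(p)$ labels at a small constant error. Euclidean balls have VC dimension $p+1$, so $O(p/\varepsilon^2)$ samples suffice for the first source at every noise level [22, Theorem 6.8]. Corollary 1 is therefore tight up to a factor depending only on $\sigma$.

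## 6 Implications for the Practice of Model Reprogramming

**Two ways to save labels.** A learner can exploit directions that the source never uses, or directions that the particular task does not use. The first saving needs no target labels to identify. Theorem 3 limits all further savings to the power $1+\sigma^2$, and Theorem 4 realizes that power through the second mechanism. When prompts are small relative to the input noise, the exponent is close to one.

**A label-free certificate.** The source dimension has a lower bound that can be estimated from unlabeled clean inputs and hard-label queries.

**Proposition 3 (Spectral certificate).** *Let $Z'$ be an independent copy of $Z$. The matrix*
$$\Gamma:=(1+\sigma^2)^{-1}\,\mathbb E\bigl[ZZ'^{\top}\,\mathbf 1\{f_Z(X_0)=f_{Z'}(X_0)\}\bigr]$$
*is positive semidefinite. If its eigenvalues beyond the $k$ largest sum to more than $\varepsilon$, then $k_{\rm src}(\varepsilon)>k$.*

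**Limitations and outlook.** First, some input variation along the prompt directions is necessary. Without noise and with $X_0=0$, one label determines the task on every source. Our results therefore do not cover prompts placed on a noiseless padding frame. Second, the proofs use Gaussian noise and prompts, and they lose a constant factor in accuracy. Third, we reveal $h$ to the learner, so we measure only the input-side cost. We do not know whether Theorem 3 holds with $\eta=0$.

**Summary.** With noisy inputs, a prompt can be learned from few labels only if the source is close to low-dimensional along the prompt directions. The number of labels is at least linear in the dimension of the task. It is at least essentially the $1/(1+\sigma^2)$ power of the dimension of the source. Both dependences are optimal.

## References

[1] Z. Ye, P.-Y. Chen, F. Liu. On the learnability of model reprogramming: A reachability and relabeling perspective. NeurIPS, 2026. arXiv:2611.33889.

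[2] G. Elsayed, I. Goodfellow, J. Sohl-Dickstein. Adversarial reprogramming of neural networks. ICLR, 2019.

[3] C.-H. H. Yang, Y.-Y. Tsai, P.-Y. Chen. Voice2Series: Reprogramming acoustic models for time series classification. ICML, 2021.

[4] M. Englert, R. Lazić. Adversarial reprogramming revisited. NeurIPS, 2022.

[5] M.-Y. Chung et al. Model reprogramming demystified: A neural tangent kernel perspective. arXiv:2506.00620.

[6] L. Yu, S. Liu, G. Jin, X. Li, X.-S. Gao. On the capability and limitation of hard prompt. arXiv:2609.32302.

[7] D. Mguni, J. Ma, J. Wang. On the limits of prompt-conditioned language models as general-purpose learners. arXiv:2606.23668.

[8] S. Kannan, E. Mossel, S. Sanyal, G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. CCC, 2018. Earlier version: arXiv:1611.01879.

[9] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.

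[10] M.-C. Chang. A polynomial bound in Freiman's theorem. Duke Math. J., 2002.

[11] N. Alon, J. Fox, Y. Zhao. Efficient arithmetic regularity and removal lemmas for induced bipartite patterns. Discrete Analysis, 2019.

[12] O. Sisask. Convolutions of sets with bounded VC-dimension are uniformly continuous. Discrete Analysis, 2021.

[13] A. De, E. Mossel, J. Neeman. Is your function low-dimensional? COLT, 2019.

[14] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.

[15] O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. Math. Comp., 2022.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.

[17] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

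[18] G. Lindblad. Expectations and entropy inequalities for finite quantum systems. Commun. Math. Phys., 1974.

[19] R. Y. Chen, J. A. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. Electron. J. Probab., 2014.

[20] R. L. Plackett. A reduction formula for normal multivariate integrals. Biometrika, 1954.

[21] S. M. Berman. Limit theorems for the maximum term in stationary sequences. Ann. Math. Statist., 1964.

[22] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## Appendix A. Notation and Auxiliary Lemmas

**Proof roadmap.** We reduce Theorem 1 to smooth functions, define their gradient-energy matrices, and record two tools for extracting a subspace.

Matrix norms are Frobenius norms, and $\preceq$ is the positive semidefinite order. We use three standard properties of $\mathsf v(W\mid U)$:

- It decreases under finer conditioning.
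- Its square root is 1-Lipschitz in $W\in L^2$.
- It equals $\frac12\mathbb E\|W-W'\|^2$ when $W,W'$ are conditionally i.i.d. given $U$.

### A.1 Reduction to the smooth case

It suffices to prove Theorem 1, with 121 in place of 125, when $S$ takes finitely many values and $F$ lies in $C_b^\infty$. Here $C_b^\infty$ denotes the bounded smooth maps into a Euclidean space whose derivatives are all bounded.

Indeed, projecting $F$ onto a finite-dimensional subspace and mollifying preserves $\|F\|\le1$ and approximates $F(Z)$ in $L^2$. By martingale convergence, replacing $S$ by a sufficiently fine finite quantization increases $\mathsf v(F(Z)\mid\xi,S)$ arbitrarily little. It does not increase $\mathrm I(\theta;S)$. The Lipschitz property transfers the conclusions back. For (b), apply the smooth case with $(2b,2\Delta)$.

We make these assumptions through Appendix C. Each posterior law of $\theta$ then has a bounded density with respect to $\nu$.

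### A.2 Gradient-energy matrices

Fix $\tau\in(0,1)$ and $0\preceq A\preceq I$. Put $R=A^{1/2}$ and $D=R\nabla$. Let $B_s$ be a standard Brownian motion in $\mathbb R^p$, and let $\xi_s\sim N(0,I-sA)$. We take $B$, $\xi_s$ and $(\theta,S)$ independent, and realize $\xi$ as $\xi_\tau+RB_\tau$.

For $\varphi\in C_b^\infty$, put $\varphi_s(y):=\mathbb E\varphi(y+RB_s)$. We regard $D\varphi$ as a matrix with $p$ rows.

Let $\mathcal L=\frac12\sum_jD_j^2$. Then $\partial_s\varphi_s=\mathcal L\varphi_s$, and $\frac d{ds}\mathbb Eg(\xi_s)=-\mathbb E\mathcal Lg(\xi_s)$ for each fixed $g\in C_b^\infty$. Consequently,
$$-\frac d{ds}\mathbb E\|\varphi_s(\xi_s)\|^2=\mathbb E\|D\varphi_s(\xi_s)\|^2.\tag{2}$$
The same identity holds if the covariance $I-sA$ is replaced by $cI-sA\succeq0$. Define
$$\mathsf G_A(\varphi):=\int_0^\tau\mathbb E\bigl[D\varphi_s(\xi_s)\,D\varphi_s(\xi_s)^\top\bigr]\,ds .$$
This matrix is positive semidefinite and quadratic in $\varphi$. By (2),
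$$\operatorname{tr}\mathsf G_A(\varphi)=\mathsf v(\varphi(\xi)\mid\xi_\tau)\le\mathbb E\|\varphi(\xi)\|^2.\tag{3}$$
Write $F^\theta:=F(\theta+\cdot)$.

**Lemma 1 (Truncated Forster transform).** *Let $\mathsf G_A$ denote either $\mathsf G_A(\varphi)$ for a fixed $\varphi\in C_b^\infty$, or $\mathbb E_\theta\mathsf G_A(F^\theta)$. For every $\lambda>0$, there are $0\prec A\preceq I$ and a subspace $V$ such that*
$$A\succeq P_{V^\perp},\qquad \mathsf G_A\preceq\lambda I,\qquad \lambda\dim V\le\operatorname{tr}\mathsf G_A .$$

*Proof.* Write $\mathsf G_A=A^{1/2}\mathsf N(A)A^{1/2}$, where $\mathsf N(A)$ is defined with $\nabla$ in place of $D$. By dominated convergence, $\mathsf N$ is continuous on the compact convex set $\{0\preceq A\preceq I\}$.

Let $\chi(x)=\lambda/\max\{x,\lambda\}$. The map $A\mapsto\chi(\mathsf N(A))$ sends this set continuously to itself. Brouwer's theorem gives a fixed point $A$, which is positive definite and commutes with $\mathsf N(A)$.

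An eigenvalue $x$ of $\mathsf N(A)$ corresponds to the eigenvalue $\min\{x,\lambda\}$ of $\mathsf G_A$. Let $V$ be spanned by the eigenvectors with $x>\lambda$. Then $\mathsf G_A$ equals $\lambda I$ on $V$, and $A$ equals $I$ on $V^\perp$. ∎

**Lemma 2 (Partial and full resampling).** *Let $G=G_1+G_2\sim N(0,cI)$, where $G_1,G_2$ are independent centered Gaussian vectors and $\operatorname{Cov}G_2\succeq\tau P_{V^\perp}$. For bounded $\varphi$,*
$$\mathsf v(\varphi(G)\mid P_VG)\le(c/\tau)\,\mathsf v(\varphi(G)\mid G_1).$$

*Proof.* Moving an independent Gaussian summand from $G_2$ to $G_1$ can only decrease the right side. We may therefore assume $\operatorname{Cov}G_2=\tau P_{V^\perp}$, so that $P_VG_1=P_VG$.

Condition on $P_VG$ and expand $\varphi$ in Hermite polynomials on $V^\perp$. A component of degree $j\ge1$ contributes its full squared norm to $\mathsf v(\varphi(G)\mid P_VG)$. It contributes the fraction $1-(1-\tau/c)^j\ge\tau/c$ of that norm to $\mathsf v(\varphi(G)\mid G_1)$. ∎

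## Appendix B. Proof of the Task-Dependent Reduction

**Proof roadmap.** Lemma 3 removes a few directions so that a Cramér–Rao inequality holds at every scale. Lemma 4 sums this inequality over scales. Lemmas 1 and 2 then give Theorem 1(a).

### B.1 Estimates for one posterior

In this subsection $\theta$ has a law $\mu$ with bounded density relative to $\nu$. Assume $0\prec A\preceq I$, $\delta>0$ and $\tau\le\delta\sigma^2/2$. Put $W_s=\theta+RB_s$.

We use de Bruijn's identity [14] in the following form. If $U$ has a finite second moment and is independent of $B$, then for $s>0$ the differential entropy $\mathrm h$ satisfies
$$\frac d{ds}\mathrm h(U+B_s)=\frac12\,\mathbb E\bigl\|\mathbb E[B_s/s\mid U+B_s]\bigr\|^2 .$$
The conditional expectation here is minus the score of $U+B_s$.

**Lemma 3 (Cramér–Rao at all scales).** *There is an orthogonal projection $Q$ of corank at most $2\,\mathrm{KL}(\mu\|\nu)/\delta$ such that, for all $s\in(0,\tau]$ and $\varphi\in C_b^\infty$,*
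$$\|Q\,\mathbb ED\varphi(W_s)\|^2\le\frac{2\delta}s\,\mathbb E\|\varphi(W_s)-\mathbb E\varphi(W_s)\|^2 .$$

*Proof.* Set
$$U_s=R^{-1}\theta+B_s,\qquad \kappa_s=\mathbb E[B_s/s\mid U_s],\qquad J_s=\mathbb E\kappa_s\kappa_s^\top .$$
For $t<s$ we have $\mathbb E[B_t/t\mid\theta,B_s]=B_s/s$, and $U_s-U_t$ is independent of $(B_t,U_t)$. It follows that
$$\kappa_s=\mathbb E[B_t/t\mid U_s]=\mathbb E[\kappa_t\mid U_s].$$
Hence $J_s\preceq J_t$.

Let $\Sigma_s=\sigma^2A^{-1}+sI$, so that $\Sigma_s\succeq\sigma^2I$, and let $r_s=\kappa_s-\Sigma_s^{-1}U_s$. Since $\mathbb E\kappa_sU_s^\top=I$,
$$\mathbb Er_sr_s^\top=J_s-2\Sigma_s^{-1}+\Sigma_s^{-1}\,\mathbb E[U_sU_s^\top]\,\Sigma_s^{-1}\ \succeq\ J_s-2\sigma^{-2}I.\tag{4}$$

The relative entropy of $U_s$ with respect to $N(0,\Sigma_s)$ is
$$-\mathrm h(U_s)+\tfrac12\log\det(2\pi\Sigma_s)+\tfrac12\operatorname{tr}\bigl(\Sigma_s^{-1}\mathbb E[U_sU_s^\top]\bigr).$$
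By de Bruijn's identity and the equality in (4), its derivative is $-\frac12\mathbb E\|r_s\|^2$. By data processing, its value lies in $[0,\mathrm{KL}(\mu\|\nu)]$. Therefore
$$\Omega:=\int_0^\tau\mathbb Er_sr_s^\top\,ds\qquad\text{satisfies}\qquad \operatorname{tr}\Omega\le2\,\mathrm{KL}(\mu\|\nu).$$

Let $Q$ project onto the eigenspaces of $\Omega$ with eigenvalues at most $\delta$. Its corank is as claimed. Monotonicity of $J$ and (4) give
$$sJ_s\preceq\int_0^sJ_t\,dt\preceq\Omega+2s\sigma^{-2}I,\qquad\text{so}\qquad QJ_sQ\preceq(2\delta/s)\,Q .$$

For scalar $\varphi$, Gaussian integration by parts and $\mathbb E\kappa_s=0$ give
$$\mathbb ED\varphi(W_s)=\mathbb E\bigl[\kappa_s\,(\varphi(W_s)-\mathbb E\varphi(W_s))\bigr].$$
Pair this with a unit vector in the range of $Q$ and apply Cauchy–Schwarz. For vector-valued $\varphi$, sum over coordinates. ∎

**Lemma 4 (Energy outside the informed directions).** *Let $\psi=\mathbb E_{\theta\sim\mu}F^\theta$ and $\Delta_\mu=\mathbb E\|F(\theta+\xi)-\psi(\xi)\|^2$. The projection of Lemma 3 satisfies*
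$$\operatorname{tr}\bigl(Q\,\mathsf G_A(\psi)\bigr)\le10\delta\,\bigl(\Delta_\mu+\operatorname{tr}\mathsf G_A(\psi)\bigr).$$

*Proof.* By Pythagoras and (3),
$$T:=\mathsf v(F(\theta+\xi)\mid\xi_\tau)=\Delta_\mu+\operatorname{tr}\mathsf G_A(\psi).$$
Put
$$a(s)=\mathbb E\|QD\psi_s(\xi_s)\|^2,\qquad c(s)=\mathbb E\|DF_s(\theta+\xi_s)\|^2 .$$
We must bound $\int_0^\tau a$. Applying (3) to each $F^\theta$ gives
$$\int_0^\tau c(s)\,ds=\mathsf v(F(\theta+\xi)\mid\theta,\xi_\tau)\le T .$$

*The endpoint.* We have $\psi_\tau(y)=\mathbb EF(y+W_\tau)$. Apply Lemma 3 at time $\tau$ to $F(y+\cdot)$, and average over $y=\xi_\tau$. This gives $\tau a(\tau)\le2\delta T$.

*The derivative.* For each $j$, we have $D_j\psi_s(y)=\mathbb ED_jF_{s/2}(y+W_{s/2})$. Lemma 3 at time $s/2$, applied to $D_jF_{s/2}(y+\cdot)$, yields
$$\|QDD_j\psi_s(y)\|^2\le\frac{4\delta}s\,\mathbb E\|D_jF_{s/2}(y+W_{s/2})\|^2 .$$
Sum over $j$ and average over $y=\xi_s$. By (2) applied to $QD\psi$, the left side becomes $-a'(s)$. The vector $\xi_s+RB_{s/2}$ has the law of $\xi_{s/2}$. Hence
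$$-a'(s)\le(4\delta/s)\,c(s/2).$$

Integration by parts now gives
$$\int_0^\tau a(s)\,ds=\tau a(\tau)-\int_0^\tau s\,a'(s)\,ds\le2\delta T+8\delta\int_0^{\tau/2}c(s)\,ds\le10\delta T.\qquad∎$$

### B.2 Proof of Theorem 1(a)

Let $\mu_S$ be the posterior of $\theta$, and let $\psi_S,\Delta_S$ be the corresponding objects in Lemma 4. The hypotheses say
$$\mathbb E\,\mathrm{KL}(\mu_S\|\nu)\le b,\qquad \mathbb E\Delta_S\le\Delta .$$
Choose
$$\delta=\frac1{20},\qquad \tau=\frac{\min\{1,\sigma^2\}}{40},\qquad \lambda=\frac{\Delta}{40b}.$$

For each value of $S$, apply Lemma 1 to $\psi_S$ to obtain $A$ and $V$. Put $w_S=\operatorname{tr}\mathsf G_A(\psi_S)$, and apply Lemma 4 with this $A$. The kernel of $Q$ has dimension at most $40\,\mathrm{KL}(\mu_S\|\nu)$, and $\mathsf G_A(\psi_S)\preceq\lambda I$. Therefore
$$w_S\le40\lambda\,\mathrm{KL}(\mu_S\|\nu)+\tfrac12(\Delta_S+w_S).$$
It follows that $\mathbb Ew_S\le80\lambda b+\Delta=3\Delta$, and hence $\mathbb E\dim V\le3\Delta/\lambda=120b$.

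Finally, $\operatorname{Cov}(RB_\tau)\succeq\tau P_{V^\perp}$. Pythagoras, Lemma 2 and (3) give
$$\mathsf v(F(Z)\mid P_V\xi,S)\le\Delta+\mathbb Ew_S/\tau\le121\max\{1,\sigma^{-2}\}\,\Delta.\qquad∎$$

## Appendix C. Proof of the Reduction to a Single Subspace

**Proof roadmap.** Lemma 5 shows that conditioning on $\theta$ preserves a fixed fraction of the entropy of an energy matrix. Lemma 6 turns this into a lower bound on the energy outside any small subspace. We then compare that bound with Lemma 4.

### C.1 Matrix entropy

Let $\theta\sim\nu$ and $\zeta\sim N(0,vI)$ be independent, with $\sigma^2/v$ rational. Let $m$ be a measurable matrix-valued function with $0\preceq m\preceq I$. Put
$$m_\theta=\mathbb E[m(\theta+\zeta)\mid\theta],\qquad \bar m=\mathbb Em_\theta,\qquad H(Y)=-\operatorname{tr}(Y\log Y).$$
We use the fact that $\mathsf D(Y\|Y'):=\operatorname{tr}Y(\log Y-\log Y')$ is jointly convex on pairs of positive definite matrices [18].

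**Lemma 5 (Entropy retention).**
$$\mathbb EH(m_\theta)\ge\frac v{v+\sigma^2}\,H(\bar m).$$

*Proof.* Write $\theta=g_1+\dots+g_\ell$ and $\zeta=g_{\ell+1}+\dots+g_N$ with i.i.d. Gaussian vectors $g_i$, where $\ell/N=\sigma^2/(v+\sigma^2)$. For $J\subseteq[N]$ and $\epsilon>0$, put
$$Y_J=\mathbb E[m(\theta+\zeta)\mid(g_i)_{i\in J}]+\epsilon I .$$
By symmetry, $\phi(j):=\mathbb EH(Y_J)$ depends only on $j=|J|$. For $i\notin J$, the tower property gives
$$\phi(j)-\phi(j+1)=\mathbb E\,\mathsf D(Y_{J\cup\{i\}}\|Y_J).$$

Averaging both arguments over one variable $g_{i'}$, with $i'\in J$, removes $i'$ from both index sets. Joint convexity therefore gives $\phi(j)-\phi(j+1)\ge\phi(j-1)-\phi(j)$. So $\phi$ is concave, and
$$\phi(\ell)\ge(1-\ell/N)\,\phi(0)+(\ell/N)\,\phi(N).$$
Let $\epsilon\to0$ and use $H(m)\ge0$. ∎

**Lemma 6 (Spread energy stays spread).** *Let $\beta,\omega>0$ satisfy $\beta+3\omega=v/(v+\sigma^2)$. Suppose $\bar m\preceq\lambda I$ with $0<\lambda\le e^{-1/\omega}$. Let $Q$ be a random orthogonal projection, possibly dependent on $\theta$, and let $u$ be its corank. Then*
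$$\mathbb E\operatorname{tr}(Qm_\theta)\ge2\omega\operatorname{tr}\bar m-\frac{\lambda^\beta}{1-2^{-\beta}}\,\mathbb Eu .$$

*Proof.* For $j\ge0$ put $\lambda_j=2^{-j}\lambda$, $\Lambda_j=\log(1/\lambda_j)$ and $t_j=\lambda_j^\beta$. Let $\Pi_j$ be the spectral projection of $\bar m$ for the interval $(\lambda_j/2,\lambda_j]$. Let $Y_j$ be the compression of $m_\theta$ to the range of $\Pi_j$, and put $w_j=\mathbb E\operatorname{tr}Y_j$. Then
$$\sum_jw_j=\operatorname{tr}\bar m,\qquad \lambda_j\operatorname{rank}\Pi_j\le2w_j .$$
Lemma 5, applied to the compression of $m$, gives
$$\mathbb EH(Y_j)\ge(\beta+3\omega)\,\Lambda_jw_j .$$

For every $x\ge0$,
$$-x\log x\le\beta\Lambda_jx+\Lambda_j\min\{x,t_j\}+\lambda_j/e .$$
For $x\ge t_j$, this follows from $-\log x\le\beta\Lambda_j$. For $x<t_j$, it follows from $x\log(\lambda_j/x)\le\lambda_j/e$. Summing over the eigenvalues of $Y_j$ gives
$$\mathbb EH(Y_j)\le\beta\Lambda_jw_j+\Lambda_j\,\mathbb E\operatorname{tr}\min\{Y_j,t_j\}+w_j .$$
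Since $1/\Lambda_j\le\omega$, the two entropy bounds imply
$$\mathbb E\operatorname{tr}\min\{Y_j,t_j\}\ge2\omega w_j.\tag{5}$$

The matrix $\Pi_j(I-Q)m_\theta^{1/2}$ has rank at most $u$. By the Eckart–Young theorem, its squared distance from $\Pi_jm_\theta^{1/2}$ is at least the sum of the eigenvalues of $Y_j$ beyond the $u$ largest. That sum is at least $\operatorname{tr}\min\{Y_j,t_j\}-ut_j$. Hence
$$\operatorname{tr}(Qm_\theta)=\|Qm_\theta^{1/2}\|^2\ge\sum_j\|\Pi_jQm_\theta^{1/2}\|^2\ge\sum_j\bigl(\operatorname{tr}\min\{Y_j,t_j\}-ut_j\bigr).$$
Take expectations, apply (5), and sum the geometric series $\sum_jt_j$. ∎

### C.2 Proof of Theorem 1(b)

Put $\beta=1/(1+\sigma^2+\eta)$. Choose $v\in(0,1)$ with $\sigma^2/v$ rational and so close to 1 that
$$\omega:=\frac13\Bigl(\frac v{v+\sigma^2}-\beta\Bigr)>0 .$$
Set
$$\delta=\omega/10,\qquad \tau=\min\{1-v,\ \delta\sigma^2/2\},\qquad \lambda=e^{-1/\omega}(\Delta/b)^{1/\beta}.$$
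All of these except $\lambda$ depend only on $\sigma$ and $\eta$. Also $\lambda\le e^{-1/\omega}$, because $\Delta\le b$.

Apply Lemma 1 to $\mathbb E_\theta\mathsf G_A(F^\theta)$. This gives deterministic $A$ and $V$. Put $w=\operatorname{tr}\mathbb E_\theta\mathsf G_A(F^\theta)$. For each posterior, let $Q_S$ be the projection of Lemma 3 for this $A$. Its expected corank is at most $2b/\delta$.

*Upper bound.* The map $\mathsf G_A$ is quadratic and $\mathbb E[F^\theta\mid S]=\psi_S$. Therefore
$$\mathbb E[\mathsf G_A(F^\theta)\mid S]=\mathsf G_A(\psi_S)+\mathbb E[\mathsf G_A(F^\theta-\psi_S)\mid S].$$
The last term is positive semidefinite, with trace at most $\Delta_S$ by (3). In particular, $\mathbb E\operatorname{tr}\mathsf G_A(\psi_S)\le w$. Lemma 4 now gives
$$\mathbb E\operatorname{tr}\bigl(Q_S\mathsf G_A(F^\theta)\bigr)\le\omega(\Delta+w)+\Delta.\tag{6}$$

*Lower bound.* With $\zeta_s\sim N(0,(1-v)I-sA)$, define
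$$m(z)=\int_0^\tau\mathbb E\bigl[DF_s(z+\zeta_s)\,DF_s(z+\zeta_s)^\top\bigr]ds .$$
By (2) and $\|F\|\le1$, we have $\operatorname{tr}m(z)\le1$. The independent sum $\zeta+\zeta_s$ has the law of $\xi_s$. Hence $m_\theta=\mathsf G_A(F^\theta)$ and $\bar m\preceq\lambda I$. Lemma 6 yields
$$\mathbb E\operatorname{tr}\bigl(Q_S\mathsf G_A(F^\theta)\bigr)\ge2\omega w-\frac{2\Delta}{\delta(1-2^{-\beta})}.\tag{7}$$

*Conclusion.* Inequalities (6) and (7) give $w\le C_1\Delta$, with $C_1=C_1(\sigma,\eta)$. Thus
$$\dim V\le w/\lambda\le C_1e^{1/\omega}\,b\,(b/\Delta)^{\sigma^2+\eta}.$$
By (3), $w=\mathsf v(F(Z)\mid\theta,\xi_\tau)=\mathsf v(F(Z)\mid\theta+\xi_\tau)$. Applying Lemma 2 to $Z=(\theta+\xi_\tau)+RB_\tau$ gives
$$\mathsf v(F(Z)\mid P_VZ)\le(1+\sigma^2)\,C_1\Delta/\tau.\qquad∎$$

## Appendix D. Proofs of the Sample-Complexity Bounds

**Proof roadmap.** We encode the source as a Hilbert-valued function, bound the information in the training data, and apply Theorem 1.

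### D.1 Encoding the source

In $L^2(P_0;\mathbb R^{K_{\rm T}})$, let $F(z)$ be the map sending $x_0$ to the one-hot vector of $f_z(x_0)$. The map $F$ is Borel by Fubini's theorem and separability. It satisfies
$$\|F(z)\|=1,\qquad \tfrac12\|F(z)-F(z')\|^2=\mathbb P\bigl(f_z(X_0)\ne f_{z'}(X_0)\bigr).$$
The two probabilities in Definition 1 are therefore
$$\mathsf v(F(Z)\mid P_VZ)\qquad\text{and}\qquad\mathsf v(F(Z)\mid\theta,V,P_V\xi).$$
For deterministic $V$ the second conditioning is finer, which shows $k_{\rm task}\le k_{\rm src}$.

### D.2 Proofs of Theorems 2 and 3 and Corollary 1

Let $S$ consist of the learner's random seed, inputs and labels. Each input is conditionally independent of $\theta$ given the earlier data.

Given $\theta$ and an input, the label distribution has $\chi^2$-divergence $(K_{\rm T}-1)\gamma^2$ from the uniform distribution. The conditional information in a label is at most its expected relative entropy from the uniform distribution, and $\mathrm{KL}\le\log(1+\chi^2)$. The chain rule gives
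$$\mathrm I(\theta;S)\le b:=n\log\bigl(1+(K_{\rm T}-1)\gamma^2\bigr).$$

Let $\xi$ be the noise in a fresh test input. The one-hot encoding of $x_0\mapsto\widehat f(x_0+M\xi)$ is a function of $(\xi,S)$. Its mean squared distance from $F(Z)$ is $2\,\mathbb E\mathcal E/\gamma$. So Theorem 1 applies with $\Delta=2\varepsilon/\gamma$.

For the subspace $V(S)$ from part (a), the probability defining $k_{\rm task}$ equals
$$\mathsf v(F(Z)\mid\theta,S,P_V\xi)\le\mathsf v(F(Z)\mid S,P_V\xi)\le C_\sigma\varepsilon/\gamma .$$
This proves Theorem 2. Corollary 1 follows from $\log(1+\gamma^2)\le\gamma^2$.

For Theorem 3, we have $\gamma=1$ and $\Delta\le1/2<\log2\le b$. Apply part (b) and enlarge $C$. ∎

### D.3 Proof of Proposition 1

Let a class have growth function $\Pi$. By [1, Theorem 1], ERM has excess risk over the class at most
$$4\sqrt6\,\sqrt{\frac{\log\Pi(2n)+\log(1/\delta)}n}$$
with probability at least $1-\delta$. Integrating the tail bounds the expected excess risk by
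$$10\sqrt{\frac{\log\Pi(2n)+1}n}.\tag{8}$$

Let $V$ attain $k=k_{\rm src}(\varepsilon)$. Then
$$\mathbb P\bigl(f_\theta(X)\ne f_{\theta^V}(X)\bigr)=\mathsf v(F(Z)\mid\xi,P_V\theta)\le\mathsf v(F(Z)\mid P_VZ)\le\varepsilon .$$
By averaging, some fixed $\theta_0\in V^\perp$ satisfies $\mathbb P(f_\theta(X)\ne f_{\theta_0+P_V\theta}(X))\le\varepsilon$. The best predictor in $\{f_{\theta_0+z}:z\in V\}$ thus has expected risk at most $\varepsilon$.

After absorbing $M\theta_0$ into the first bias, this is an additive class with $k$ parameters. By [1, Corollaries 3 and 4],
$$\log\Pi(m)\le k(L+1)\log(1+2mq),$$
where $q$ is the maximum of $K_{\rm S}^2$ and the hidden widths. Substituting into (8) proves the claim. ∎

### D.4 Proof of Proposition 3

Let $G=Z/\sqrt{1+\sigma^2}$. Then $\Gamma_{ij}=\langle\mathbb E[G_iF(Z)],\mathbb E[G_jF(Z)]\rangle$, so $\Gamma\succeq0$.

The coordinates of $G$ in an orthonormal basis of $V^\perp$ are centered, orthonormal and independent of $P_VZ$. Bessel's inequality gives
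$$\mathsf v(F(Z)\mid P_VZ)\ge\operatorname{tr}(P_{V^\perp}\Gamma).$$
If $\dim V\le k$, the right side is at least the stated eigenvalue sum. ∎

## Appendix E. Proofs for the Explicit Constructions

**Proof roadmap.** For the affine source, a normal comparison in the style of Berman [21] excludes every small subspace, and a sparse hypothesis class supplies the learner. For the ball, rotation invariance reduces the claim to the central limit theorem.

### E.1 Proof of Theorem 4

Put $G=Z/\sqrt{1+\sigma^2}$. The label is $\mathbf 1\{\max_iG_i>t\}$, and $t^2=(2+o(1))\log p$. The probability of label 0 is $\pi_p=(1-1/p)^p$, which tends to $e^{-1}$.

*The source dimension is large.* Let $\dim V=k\le p/200$ and write $P=P_V$. The vectors $G$ and $G^V$ are standard Gaussian with cross-covariance $P$.

We use Plackett's identity [20]. For a nondegenerate centered Gaussian vector with unit variances, consider the probability that all coordinates are at most $t$. Its derivative with respect to one correlation $r$ equals
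$$\phi_t(r):=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}$$
times the conditional probability that the other coordinates are at most $t$, given that these two equal $t$. Interpolating the cross-covariance from $0$ to $P$ gives
$$\mathbb P\bigl(\max_iG_i\le t,\ \max_iG^V_i\le t\bigr)-\pi_p^2\le\sum_{i,j:\,P_{ij}>0}\int_0^{P_{ij}}\phi_t(r)\,dr.\tag{9}$$

Since $\sum_{ij}P_{ij}^2=k$, at most $16k$ entries exceed $1/4$. By the two-variable case of the identity, each contributes at most $\int_0^1\phi_t=p^{-1}(1-p^{-1})$. The remaining entries contribute at most
$$e^{-4t^2/5}\sum_{ij}|P_{ij}|\le p^{-8/5+o(1)}\cdot p\sqrt k=o(1).$$
So the right side of (9) is at most $0.08+o(1)$, uniformly in $V$. The two labels differ with probability at least
$$2(\pi_p-\pi_p^2-0.08)-o(1),$$
which exceeds $1/4$ for large $p$.

*Few labels suffice.* Let $\rho=\sigma/\sqrt{1+\sigma^2}$. We can write
$$\theta_i/\sigma=\rho G_i+\sqrt{1-\rho^2}\,N_i,$$
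where $N_i$ is standard Gaussian and independent of $G_i$. Define $T=\{i:\theta_i/\sigma>\rho t-\sqrt t\}$.

If $G_i>t$ and $i\notin T$, then $N_i<-\sqrt t$. A union bound gives
$$\mathbb P(\exists\, i\notin T:\ G_i>t)\le p\cdot p^{-1}\cdot e^{-t/2}=o(1).$$
For large $p$ we also have $\mathbb E|T|\le pe^{-(\rho t-\sqrt t)^2/2}$. By Markov's inequality, with probability $1-o(1)$,
$$|T|\le r:=\bigl\lceil pe^{-(\rho t-\sqrt t)^2/2}\log p\bigr\rceil=p^{1-\rho^2+o(1)}.$$

Consider the indicators of unions of at most $r$ halfspaces of the form $\{x:x_i>c_i\}$. Keeping only the coordinates in $T$ shows that the best member of this class has expected risk $o(1)$. The growth function of the class is at most $(pm+1)^r$. By (8), ERM on $n=\lceil r\log^2p\rceil$ examples has expected risk $o(1)$. Since $1-\rho^2=1/(1+\sigma^2)$, this is the claimed bound on $n^*$.

*Sharpness.* Suppose Theorem 3 held with an exponent $\alpha<1+\sigma^2$ and a constant $C\ge1$. Taking $\varepsilon=1/(4C)$ would give $p/200\le p^{\alpha/(1+\sigma^2)+o(1)}$, which fails for large $p$. ∎

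### E.2 Proof of Proposition 2

Fix $\theta$ and a subspace $V$ with $\dim V\le p/2$. For $p\ge6$, enlarge $V$ to a subspace $V'$ that contains $\theta$ and has codimension $m=\lfloor p/3\rfloor$. Enlarging the subspace can only decrease the probability that resampling changes the label.

By rotation invariance, that probability for $V'$ is a function $c_p(\|\theta\|)$ alone. In suitable coordinates,
$$\|\theta+\xi\|^2-(1+\sigma^2)p=(\|\theta\|^2-\sigma^2p)+2\|\theta\|\xi_1+\sum_{i\le p-m}(\xi_i^2-1)+\sum_{i>p-m}(\xi_i^2-1),$$
and resampling replaces only the last sum.

Now let $\theta\sim\nu$ and divide by $\sqrt p$. By the central limit theorem, the original and resampled values converge jointly to a centered Gaussian pair with correlation strictly below one. Hence $\mathbb Ec_p(\|\theta\|)\to c$ for some $c=c(\sigma)>0$.

If a random subspace has $\mathbb E\dim V\le cp/8$, then $\mathbb P(\dim V>p/2)\le c/4$. Resampling therefore changes the label with probability at least $3c/4-o(1)$. This proves the first claim with $a=c/8$.

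For the ReLU source, replace each $u_i^2$ by its piecewise-linear interpolant on $[-p,p]$ with mesh $1/p$, extended by a constant outside. The sum is computed by one hidden layer of width $O(p^3)$. With probability $1-o(1)$ it differs from $\|Z\|^2$ by at most 1. The central limit theorem then shows that the two sources disagree at $Z$ with probability $o(1)$.

Both $\theta+\xi$ and $\theta+\xi^V$ have the law of $Z$. The resampling probability thus changes by $o(1)$, uniformly in $V$, and the same $a$ works. ∎
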